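# Smoothing cutting-plane models within probability functions: higher-order accuracy and its limits for joint constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, we ask how accurately a probability function can be approximated when its underlying inequality is replaced by the log-sum-exp of $k$ affine functions. This smoothing is usually seen as trading accuracy for differentiability. We show that it can raise the order of accuracy. We consider constraints that are jointly convex in the decision and the random vector, of total dimension $d$, with positive definite Hessians, a bounded solution set and a Slater point. The density is locally Lipschitz, and also positive in our lower bounds.

For a single constraint of class $C^s$, $s>2$, smoothing $k$ suitably shifted cuts gives the error $O(k^{-s/(d-1)})$, against the order $k^{-2/(d-1)}$ of polyhedral approximation. For an analytic constraint the error is $O(\exp(-ck^{1/(d-1)}))$. In the worst case over these classes, the first bound is optimal up to a logarithmic factor and the second up to the value of $c$. For joint systems of analytic constraints that satisfy a rank-2 qualification and have an edge, convergence is only algebraic and depends on the side from which one approximates. Up to logarithmic factors, the best error is $k^{-3/(d-2)}$ for relaxations and $k^{-4/(d-2)}$ for safe approximations.

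**Keywords:** Stochastic programming, Probability functions, Cutting planes, Log-sum-exp, Approximation of convex sets

**MSC Classification:** 90C15, 41A25, 41A46, 52A27

## 1 Introduction

A chance-constrained problem asks for the cheapest decision that satisfies a random inequality with prescribed probability. It takes the form

$$\min_{x\in X}\psi(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\xi)\le 0\big)\ge p, \tag{1}$$

where $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $\xi$ is a random vector. When $g$ is jointly convex and costly to evaluate, van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [1] replace it by the maximum of $k$ cuts $\ell_1,\dots,\ell_k$. To obtain a differentiable probability function, they then replace the maximum by

$$\mathcal M^k_\alpha(\ell_1,\dots,\ell_k):=\alpha^{-1}\log\sum_{j=1}^k e^{\alpha\ell_j}. \tag{2}$$

The first step converges slowly. In their example with $n=m=2$, a mean error of $0.002$ in the probability takes $50\,000$ random cuts [1, Table 2]. Better placement cannot give a high order, because a smooth, positively curved body in dimension $d=n+m$ is approximated in volume by polytopes with $k$ facets at best to order $k^{-2/(d-1)}$ [2, 3]. The second step is treated as a further error of at most $\alpha^{-1}\log k$.

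These two errors have opposite signs, however. The cuts lie below $g$, while (2) lies above their maximum. This suggests a question: *can the errors be made to cancel, and what is the best accuracy that a smoothed model with $k$ terms can give to the probability function?*

In this work, we answer this question for constraints with positive definite Hessians. The table gives the order of the best error, under the assumptions of Section 2.1 and of the theorems indicated.

| Constraint | Relaxation | Safe approximation | Sharpness |
|---|---|---|---|
| Single, $C^s$, $s>2$ (Theorems 5, 6) | $k^{-s/(d-1)}$ | $k^{-s/(d-1)}$ | worst case, up to a logarithmic factor |
| Single, analytic (Theorems 5, 6) | $e^{-ck^{1/(d-1)}}$ | $e^{-ck^{1/(d-1)}}$ | worst case, up to $c$ |
| Joint, analytic, rank-2 qualified, with an edge (Theorems 7, 8) | $k^{-3/(d-2)}$ | $k^{-4/(d-2)}$ | every such system, up to logarithmic factors |

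Log-sum-exp functions have been used to fit convex data [4]. Calafiore, Gaubert and Possieri [5] proved that they are universal approximators of convex functions. That proof passes through a polyhedral model and inherits its accuracy. The closest result on higher accuracy that we know comes from Kähler geometry. Donaldson [6] showed that smooth metrics can be approximated by algebraic ones faster than any power of the degree, and in the toric case the potentials of algebraic metrics are log-sum-exp functions. For analytic weights, the related Bergman kernel expansions have exponentially small remainders [7]. Rapid approximation of very smooth convex potentials is thus known in that setting. To our knowledge, the exponent for finite smoothness, the dimension $d-1$, the lower bounds and the results for joint systems are new.

Several of our tools are classical. Proposition 3 is a form of saddlepoint inversion [8]. Lemma 4 adapts the moment matching used for Gaussian mixtures [9, 10]. Theorem 6 follows Warren's counting method [11]. The geometric refinement near an edge in Theorem 7 is in the spirit of Newman [12].

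This paper is organized as follows. Section 2 introduces the setting and two preparatory lemmas. Section 3 treats a single constraint and Section 4 treats joint systems. Section 5 gives a consequence for problem (1) and an illustration.

## 2 Notation, background, smoothed models

### 2.1 The setting

We write $w=(x,z)\in\mathbb R^d$, with $d=n+m$ and $n,m\ge1$. The following assumptions hold throughout.

- We have $g=\max_{1\le i\le J}g^i$, where each $g^i$ is $C^2$ on $\mathbb R^d$ with everywhere positive definite Hessian.
- The set $K:=\{g\le0\}$ is bounded.
- The set $X\subset\mathbb R^n$ is a closed ball centered at the origin, and $g(x,0)<0$ for all $x\in X$.
- The vector $\xi$ has a locally Lipschitz density $f_\xi$.

For $t>0$, let $B_t$ be the open ball of radius $tR$ about the origin of $\mathbb R^d$, where $R\ge1$ is fixed so that $K\subset B_{1/2}$. The letters $c,C$ denote positive constants that may depend on the data, but not on $k$ or on the other parameters that tend to a limit. For non-integer $s$, $C^s$ is the Hölder class. We write $\|\cdot\|_X$ for the supremum norm on $X$. The *cut* of a differentiable convex function $G$ at $u$ is $\ell_u(w):=G(u)+\langle\nabla G(u),w-u\rangle$.

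**Definition 1.** *Let $\mathcal L_k$ be the set of functions $h$ of the form (2), with any $\alpha>0$ and at most $k$ arbitrary affine functions. Put $K_h:=\{h\le0\}$ and $\varphi_h(x):=\mathbb P(h(x,\xi)\le0)$. We call $h$ a relaxation if $K\subset K_h$, and safe if $K_h\subset K$. The infima of $\|\varphi_h-\varphi\|_X$ over the relaxations and over the safe models in $\mathcal L_k$ are denoted by $E_k^+(g)$ and $E_k^-(g)$, respectively.*

The sets $K_h$ are exactly the sets $\{F\le1\}$, where $F=e^{\alpha h}$ is a sum of at most $k$ exponentials of affine functions. We will mostly work with $F$.

If $f_\xi>0$ and $h$ is either a relaxation or safe, Fubini's theorem gives, for each fixed bounded measurable set $W\subset X\times\mathbb R^m$,

$$\operatorname{vol}\big((K_h\triangle K)\cap W\big)\le C\|\varphi_h-\varphi\|_X. \tag{3}$$

### 2.2 Radial functions

For a convex function $h$ with $h(x,0)<0$ and for $v\in\mathbb S^{m-1}$, let $\rho_h(x,v):=\sup\{t\ge0:h(x,tv)\le0\}$. In polar coordinates,

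$$\varphi_h(x)=\int_{\mathbb S^{m-1}}\int_0^{\rho_h(x,v)}t^{m-1}f_\xi(tv)\,dt\,dv. \tag{4}$$

We compare radial functions by means of the following fact.

**Lemma 1.** *Let $\phi:[0,\infty)\to\mathbb R$ be convex, with $\phi(0)\le-c_0<0$ and $|\phi(\rho)|\le\varepsilon\le c_0/2$. Then $\phi$ has a unique zero $\rho'$, and $|\rho'-\rho|\le2\varepsilon\rho/c_0$.*

*Proof.* For $\theta>0$, convexity gives $\phi((1+\theta)\rho)\ge-\varepsilon+\theta(c_0-\varepsilon)$. For $0<\theta\le1$, it gives $\phi((1-\theta)\rho)\le\varepsilon-\theta c_0$. Take $\theta=2\varepsilon/c_0$. Uniqueness follows from convexity and $\phi(0)<0$. □

### 2.3 Holomorphic approximation

**Definition 2.** *Fix $\kappa,M>0$ and $\gamma\in(0,1]$. A pair $(G,r)$ with $0<r\le1$ is admissible if:*

- *$G$ is holomorphic on $\mathcal T_r:=\{w+\mathrm iy:w\in B_3,\ |y|<r\}$ and real on $B_3$;*
- *$G(0)\le-\kappa$, and $\nabla^2G\succeq\kappa\,\mathrm{Id}$ on $B_3$;*
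- *on $\mathcal T_r$, the derivatives of $G$ of order at most two are bounded by $M$, and $\nabla^2G$ is $\gamma$-Hölder with constant $M$.*

Taylor's formula gives

$$\Big|G(w+\mathrm iy)-G(w)-\mathrm i\langle\nabla G(w),y\rangle+\tfrac12\langle\nabla^2G(w)y,y\rangle\Big|\le M|y|^{2+\gamma}. \tag{5}$$

Hence there is $r_*\in(0,1]$, depending only on $\kappa,M,\gamma$, such that for $r\le r_*$,

$$G(w)-M|y|^2\le\operatorname{Re}G(w+\mathrm iy)\le G(w)-\kappa|y|^2/4\quad\text{on }\mathcal T_r. \tag{6}$$

If $g^i$ is real analytic, then $(g^i,r)$ is admissible for all small $r$, with constants independent of $r$. Under finite smoothness we use the next lemma. The factor $\log N$ in its tube width is what keeps logarithms out of Theorem 5.

**Lemma 2.** *Let $J=1$ and $g\in C^s$, $s>2$, and put $\gamma:=\min\{1,(s-2)/3\}$. For every large $N=2^L$ there is a function $G_N$ such that $(G_N,\frac{\gamma\log N}{2N})$ is admissible, with constants independent of $N$, and*

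$$|G_N-g|\le CN^{-s},\qquad|\nabla G_N-\nabla g|\le CN^{1-s}\quad\text{on }B_3.$$

*Proof.* Multiply $g$ by a smooth compactly supported function equal to one on $B_4$. Let $\sum_{j\ge0}g_{(j)}$ be a real Littlewood–Paley decomposition of the product. The spectrum of $g_{(j)}$ lies in the ball of radius $2^{j+1}$, and $\|g_{(j)}\|_\infty\le C2^{-js}$. By Bernstein's inequalities, $g_{(j)}$ is entire and

$$|\partial^\beta g_{(j)}(w+\mathrm iy)|\le C2^{j(|\beta|-s)}e^{2^{j+1}|y|},\qquad|\beta|\le3.$$

Put $G_N:=\sum_{j\le L}g_{(j)}$. Summing over $j>L$ with $y=0$ gives the two error bounds. It also gives $\nabla^2G_N\to\nabla^2g$ uniformly on $B_3$, and hence uniform strong convexity.

Let $r=\gamma\log N/(2N)$. Since $2^jL2^{-L}\le j+1$ for $0\le j\le L$, we have $e^{2^{j+1}r}\le2^{\gamma(j+1)}$. The $C^{2,\gamma}$ norm of $g_{(j)}$ on $\mathcal T_r$ is therefore at most $C2^{j(2+2\gamma-s)}$, which is summable. □

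## 3 A single constraint

### 3.1 Representing a convex function through its cuts

We first show that the cancellation can be made nearly exact with a continuum of cuts and positive weights. In Sections 3.1 and 3.2, constants depend only on $d,R,\kappa,M,\gamma$.

**Proposition 3.** *There is $\lambda_*\ge1$ with the following property. If $(G,r)$ is admissible, $r\le r_*$ and $\lambda:=\alpha r^2\ge\lambda_*$, then there is a continuous function $a:\overline B_2\to(0,C\alpha^{d/2}]$ such that*

$$\Big|\int_{B_2}a(u)\,e^{\alpha(\ell_u(w)-G(w))}\,du-1\Big|\le C\alpha^de^{-c\lambda}\quad\text{for all }w\in B_1. \tag{7}$$

*Proof.* Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|y|\le1/4$ and vanishes for $|y|\ge1/2$. For $\sigma\in\mathbb R^d$, put $G_\sigma(\zeta):=G(\zeta)-\sum_j\sigma_j\zeta_j$ and

$$I(\sigma,w):=\Big(\frac\alpha{2\pi}\Big)^d\int\chi(y/r)\,e^{\alpha G_\sigma(w+\mathrm iy)}\,dy.$$

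Fourier inversion of $y\mapsto\chi(y/r)e^{\alpha G(w+\mathrm iy)}$ at $y=0$ yields

$$\int_{\mathbb R^d}I(\sigma,w)\,e^{-\alpha G_\sigma(w)}\,d\sigma=1. \tag{8}$$

We will show that $I$ is almost independent of $w$, and positive at the saddle point.

*Claim 1: For $w\in\overline B_2$ and all $\sigma$,*

$$|I(\sigma,w)|\le C\alpha^d(1+|\sigma|)^{-d-1}e^{\alpha G_\sigma(w)},\qquad|\nabla_wI(\sigma,w)|\le C\alpha^de^{-c\lambda}e^{\alpha G_\sigma(w)}. \tag{9}$$

For $|\sigma|\le1$, the first bound follows from (6). For $|\sigma|>1$, apply Cauchy's estimates on polydiscs of radius $1/\alpha$. These lie in $\mathcal T_r$, because $\alpha r\ge\lambda_*$ is large. They show that the derivatives of order $d+1$ of $\chi(y/r)e^{\alpha G(w+\mathrm iy)}$ are bounded by $C\alpha^{d+1}e^{\alpha G(w)}$. Integrating by parts $d+1$ times against $e^{-\mathrm i\alpha\langle\sigma,y\rangle}$ gives the first bound.

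For the second bound, note that $\partial_{w_j}=-\mathrm i\partial_{y_j}$ on holomorphic functions of $w+\mathrm iy$. One integration by parts moves this derivative onto $\chi(y/r)$. The resulting integrand is supported in $r/4\le|y|\le r/2$, where (6) supplies the factor $e^{-\kappa\lambda/64}$.

*Claim 2: For $u\in\overline B_2$ and $\sigma=\nabla G(u)$, the number*

$$a(u):=\det\nabla^2G(u)\;I(\sigma,u)\,e^{-\alpha G_\sigma(u)}$$

*is real and lies between $c\alpha^{d/2}$ and $C\alpha^{d/2}$.*

It is real because $\chi$ is even and $G(\bar\zeta)=\overline{G(\zeta)}$. Substituting $y=\eta/\sqrt\alpha$ and using (5), we get

$$I(\sigma,u)e^{-\alpha G_\sigma(u)}=\frac{\alpha^{d/2}}{(2\pi)^d}\int\chi\Big(\frac\eta{\sqrt\lambda}\Big)\exp\Big(-\tfrac12\langle\nabla^2G(u)\eta,\eta\rangle+O\big(\alpha^{-\gamma/2}|\eta|^{2+\gamma}\big)\Big)d\eta.$$

By (6), the integrand is dominated by $e^{-\kappa|\eta|^2/4}$. Since $\alpha\ge\lambda$, the difference between this integral and $(2\pi)^{d/2}(\det\nabla^2G(u))^{-1/2}$ tends to zero as $\lambda\to\infty$, uniformly in $u$ and $(G,r)$. The claim follows for $\lambda_*$ large.

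*Claim 3: The estimate (7) holds.*

Fix $w\in B_1$, and let $u(\sigma)$ minimize $G_\sigma$ over $\overline B_2$. By convexity, $G_\sigma\le G_\sigma(w)$ on the segment from $u(\sigma)$ to $w$. So (9) gives

$$|I(\sigma,w)-I(\sigma,u(\sigma))|\,e^{-\alpha G_\sigma(w)}\le C\alpha^de^{-c\lambda}. \tag{10}$$

On the bounded set $\nabla G(B_2)$, we may thus replace $I(\sigma,w)$ by $I(\sigma,u(\sigma))$ in (8). The change of variables $\sigma=\nabla G(u)$ then produces the integral in (7), because $G_\sigma(u)-G_\sigma(w)=\ell_u(w)-G(w)$.

If $\sigma\notin\nabla G(B_2)$, then $u(\sigma)\in\partial B_2$, and strong convexity gives $G_\sigma(u(\sigma))\le G_\sigma(w)-\kappa R^2/2$. By (9) and (10), the integrand in (8) is then at most $C\alpha^de^{-c\lambda}$ in modulus. We use this bound for $|\sigma|\le T$ and the first bound of (9) for $|\sigma|>T$. These $\sigma$ contribute at most $C\alpha^d(T^de^{-c\lambda}+T^{-1})$. Taking $T=e^{c\lambda/(d+1)}$ ends the proof. □

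### 3.2 Reducing the number of cuts

The probability function depends only on the zero level set of the constraint, so the integral in (7) needs to be preserved only there. Let $\mathcal N(S,r)$ be the least number of balls of radius $r$ that cover $S$.

**Lemma 4.** *Let $(G,r)$ be admissible, with $r\le r_*$ and $\lambda:=\alpha r^2\ge1$, and let $S\subset B_1\cap\{G=0\}$. Let $\mu$ be a finite positive measure, of mass $\|\mu\|$, on a compact set $\mathcal A$ of affine functions that lie below $G$ on $B_3$. Then there is a positive measure $\mu'$ on $\mathcal A$ of the same mass, consisting of at most $1+C\mathcal N(S,r)\lambda^{d-1}$ atoms, such that*

$$\Big|\int e^{\alpha\ell(w)}\,d(\mu-\mu')(\ell)\Big|\le C\|\mu\|e^{-\lambda}\quad\text{for all }w\in S.$$

*Proof.* Convexity and $G(0)\le-\kappa$ give $|\nabla G|\ge\kappa/R$ on $S$. For a small constant $\theta$, cover $S$ by $C\mathcal N(S,r)$ balls of radius $\theta r$ centered in $S$. At a center $w_0$, choose orthonormal coordinates $\zeta=(\zeta',\zeta_d)$ whose last axis points along $\nabla G(w_0)$. Then

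$$G(w_0+\zeta)=|\nabla G(w_0)|\,\zeta_d+O(M|\zeta|^2).$$

If $\theta$ is small, the closed polydisc of radius $3\theta r$ about $w_0$ lies in $\mathcal T_r$. By Rouché's theorem, the zeros of $G$ in this polydisc form a graph over $\zeta'$. Its parametrization $\Psi(\zeta')$ is holomorphic and, by uniqueness, real for real $\zeta'$.

Since $G\circ\Psi=0$, the first inequality of (6) gives, for every $\ell\in\mathcal A$,

$$|e^{\alpha\ell(\Psi)}|=e^{\alpha\ell(\operatorname{Re}\Psi)}\le e^{\alpha G(\operatorname{Re}\Psi)}\le e^{M\lambda}.$$

Put $L:=\lceil(M+1)\lambda\rceil$, and truncate the Taylor series of $e^{\alpha\ell\circ\Psi}$ to degree less than $L$ in each variable. By Cauchy's estimates, the error on the polydisc of radius $\theta r$ is at most $Ce^{M\lambda}3^{-L}\le Ce^{-\lambda}$.

Over all centers, we have retained at most $C\mathcal N(S,r)L^{d-1}$ coefficients, each a real continuous function of $\ell$. Carathéodory's theorem provides a measure $\mu'$ with the stated number of atoms and the same mass as $\mu$ that gives all these coefficients the same integrals. Only the truncation errors remain. □

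### 3.3 Convergence rates

We can now establish the main result for a single constraint.

**Theorem 5.** *Let $J=1$. For every large $k$, there are a relaxation and a safe model in $\mathcal L_k$, each obtained by applying (2) to cuts of $g$ shifted by constants, with the following properties.*

*a) If $g\in C^s$, $s>2$, then $\alpha$ is of order $k^{2/(d-1)}/\log k$ and*

$$\|\varphi_h-\varphi\|_X\le Ck^{-s/(d-1)},\qquad\|\nabla\varphi_h-\nabla\varphi\|_X\le Ck^{-(s-1)/(d-1)}.$$

*b) If $g$ is real analytic, then $\alpha$ is of order $k^{1/(d-1)}$ and both errors are at most $C\exp(-ck^{1/(d-1)})$.*

*Proof.* Let $N$ be a large power of two. We choose the parameters as follows.

- In case a), put $\delta:=N^{-s}$, $r:=\gamma\log N/(2N)$ and $\lambda:=A\log N$, with $A$ a large constant. Put $G:=G_N\mp C_1\delta$, where $C_1$ is twice the constant of Lemma 2.
- In case b), fix a small $r$ and put $\lambda:=N$, $\delta:=e^{-c_1N}$ and $G:=g\mp\delta$, with $c_1$ a small constant.

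The upper sign will give the relaxation and the lower sign the safe model. In both cases we put $\alpha:=\lambda/r^2$, and on $B_3$ we have

$$c\delta\le\pm(g-G)\le C\delta,\qquad|\nabla G-\nabla g|\le CN\delta. \tag{11}$$

*Claim 1: There is a sum $F=\sum_jc_je^{\alpha\ell_{u_j}}$ of at most $CN^{d-1}$ terms, with $c_j>0$ and $\ell_{u_j}$ cuts of $G$, such that $|F-1|\le\delta^2$ on $\Sigma:=B_1\cap\{G=0\}$ and $F\le C\alpha^{d/2}e^{\alpha G}$ on $B_3$.*

For large $N$, the set $\Sigma$ is the boundary of a convex body in $B_1$, so $\mathcal N(\Sigma,r)\le Cr^{1-d}$. Apply Lemma 4 to the measure $a(u)\,du$ of Proposition 3. The number of terms is at most $C(\lambda/r)^{d-1}\le CN^{d-1}$. The error on $\Sigma$ is at most $C\alpha^de^{-c\lambda}$, which is below $\delta^2$ if $A$ is large or $c_1$ is small, respectively. The last inequality follows from the bound on the total mass.

Put $h:=\alpha^{-1}\log F$. By (11) and strong convexity, each slope $\nabla G(u_j)$ is the gradient of $g$ at a point near $u_j$. Thus $h$ has the announced form.

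*Claim 2: The model $h$ is a relaxation or safe, according to the sign, and $\|\varphi_h-\varphi\|_X\le C\delta$.*

Fix a ball $X'$, slightly larger than $X$, on which $g(x,0)\le-c$. For large $N$ we have $F(x,0)\le1/2$ on $X'$.

Apply Lemma 1 to $F-1$ along the rays from the origin of $\mathbb R^d$. It shows that $\partial K_h$ is within $C\delta^2$ of $\Sigma$ on every ray. By (11), $\Sigma$ lies at least $c\delta$ outside $K$ on every ray for the upper sign, and at least $c\delta$ inside for the lower sign. This proves the inclusion.

Applying Lemma 1 to $F-1$ and to $g$ along the rays $t\mapsto(x,tv)$ gives

$$|\rho_h-\rho_G|\le C\delta^2,\qquad|\rho_G-\rho_g|\le C\delta\quad\text{on }X'\times\mathbb S^{m-1}. \tag{12}$$

The claim follows from (4).

*Claim 3: We have $\|\nabla\varphi_h-\nabla\varphi\|_X\le CN\delta$.*

All three radial functions are differentiable in $x$, by the implicit function theorem. We have

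$$\nabla_x\rho_G=-\frac{\nabla_xG}{\langle\nabla_zG,v\rangle}\quad\text{at }(x,\rho_Gv),$$

and the denominator is bounded below by convexity. Hence $\rho_G$ has uniformly bounded second derivatives in $x$. By (11) and (12), we also have $|\nabla_x\rho_G-\nabla_x\rho_g|\le CN\delta$.

The function $\rho_h(\cdot,v)$ is concave. For $x\in X$ and every unit vector $e$, (12) therefore gives

$$\langle\nabla_x\rho_h(x,v),e\rangle\ge\frac{\rho_h(x+\delta e,v)-\rho_h(x,v)}\delta\ge\langle\nabla_x\rho_G(x,v),e\rangle-C\delta.$$

So $|\nabla_x\rho_h-\nabla_x\rho_g|\le CN\delta$. Differentiating (4) yields

$$\nabla\varphi_h=\int_{\mathbb S^{m-1}}\rho_h^{m-1}f_\xi(\rho_hv)\,\nabla_x\rho_h\,dv,$$

and likewise for $\varphi$. The claim follows because $f_\xi$ is locally Lipschitz.

Finally, take the largest $N$ for which the number of terms is guaranteed to be at most $k$. □

**Remark 1.** The framework of [1] uses models with $h\le g$. Without shifts, (2) exceeds $g$ at every node as soon as $k\ge2$, so the lower approximation stated in [1, Corollary 18] requires a correction.

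Our construction provides one on $B_1$. Repeat the proof of Lemma 4 for $e^{\alpha(\ell-G)}$ on full-dimensional polydiscs covering $B_1$, where this function is again bounded by $e^{M\lambda}$. With $CN^d$ cuts we obtain $|h-G|\le2\delta^2$ on $B_1$. In case a), the upper sign then gives

$$g-Ck^{-s/d}\le h\le g-ck^{-s/d}\quad\text{on }B_1.$$

Along a sufficiently sparse sequence of values of $k$, these models increase to $g$ on $B_1$.

### 3.4 Optimality of the rates

Write $w=(w',w_d)$, take $X=\{|x|\le1/2\}$, and consider the constraints

$$g_\phi(w):=|w|^2-1+\phi(w').$$

Let $\mathcal P_s$ be the ball of radius $\eta$ in $C^s(\mathbb R^{d-1})$. Let $\mathcal P_\omega$ be the set of real functions that extend holomorphically to $\{|\operatorname{Im}\zeta|<1\}$ with modulus at most $\eta$. We fix $\eta$ so small that $|\phi|\le1/4$ and $\|\nabla^2\phi\|\le1$ on both classes. The constants in Theorem 5 are then uniform on each class.

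**Theorem 6.** *Let $f_\xi>0$ and $s>2$. For both signs and all large $k$,*

$$\sup_{\phi\in\mathcal P_s}E_k^\pm(g_\phi)\ge c\,(k\log k)^{-s/(d-1)},\qquad\sup_{\phi\in\mathcal P_\omega}E_k^\pm(g_\phi)\ge\exp(-Ck^{1/(d-1)}).$$

*Proof.* We use the following theorem [11, 13]: if $U\ge P\ge2$, then $U$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(C\Delta U/P)^P$ sign vectors, with $C$ an absolute constant.

Let $\delta=4/D$ with $D$ a large integer, and consider the grid of mesh $\delta$ in $[-2,2]^d$. At the grid point with index $\mathbf j\in\{0,\dots,D\}^d$, a sum of $k$ exponentials has the value $\sum_{l\le k}c_l\prod_iy_{li}^{j_i}$. This is a polynomial of degree at most $1+dD$ in $(d+1)k$ parameters. Hence the sets $K_h$, $h\in\mathcal L_k$, have at most $\delta^{-Ck}$ different traces on the grid. The bound is trivial when there are fewer grid points than parameters.

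The boundary of a convex set meets at most $C\delta^{1-d}$ grid cells. Two convex sets with the same trace therefore differ by volume at most $C\delta$ in $[-2,2]^d$.

Let $\mathcal I:=[-b,b]^{d-1}$ with $b=1/(2\sqrt d)$. Within $\mathcal I\times[-2,2]$, the sets $\{g_\phi\le0\}$ and $\{g_{\phi'}\le0\}$ differ by volume at least $c\|\phi-\phi'\|_{L^1(\mathcal I)}$. Suppose that a family $\mathcal F$ is $C_1\delta$-separated in $L^1(\mathcal I)$, with $C_1$ a large constant, and that $E_k^\pm(g_\phi)<\delta$ for all $\phi\in\mathcal F$. By (3), the corresponding models have distinct traces, so

$$\log\#\mathcal F\le Ck\log(1/\delta). \tag{13}$$

We now use the standard packings [14].

For $\mathcal P_s$, split $\mathcal I$ into $N^{d-1}$ cubes and place on each a smooth bump of height $\pm cN^{-s}$. The Gilbert–Varshamov bound gives $\exp(cN^{d-1})$ sign choices that are $cN^{-s}$-separated in $L^1(\mathcal I)$. With $\delta$ a small multiple of $N^{-s}$, this contradicts (13) once $N^{d-1}$ is a large multiple of $k\log k$.

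For $\mathcal P_\omega$, let $N=\lfloor c\log(1/\delta)\rfloor$, and take the functions

$$\sum_{\mathbf j\in\{1,\dots,N\}^{d-1}}t_{\mathbf j}\cos\big(\pi\langle\mathbf j,w'\rangle/b\big),\qquad t_{\mathbf j}\in C_2\delta\,\mathbb Z\cap[-\sqrt\delta,\sqrt\delta].$$

They belong to $\mathcal P_\omega$ if $c$ and $\delta$ are small. They are $C_1\delta$-separated if $C_2$ is large, since Fourier coefficients are bounded by a multiple of the $L^1$ norm. Here $\log\#\mathcal F\ge c\log^d(1/\delta)$. This contradicts (13) once $\log(1/\delta)$ is a large multiple of $k^{1/(d-1)}$. □

## 4 Joint constraints

When several inequalities must hold together, the set $K$ generally has edges. We now show that the edges determine the rate, even for analytic data.

### 4.1 Upper bounds

We use the following qualification condition.

**(Q)** At every $w=(x,z)\in K$, the gradients of any two active constraints are linearly independent. If $x\in X$, so are their partial gradients with respect to $z$.

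The second part is the Rank-2-Constraint Qualification of [15], which is also used in [1].

**Theorem 7.** *Let $J\ge2$ and $m\ge2$, let the functions $g^i$ be real analytic, and assume (Q). Then, for all large $k$,*

$$E_k^+(g)\le C\Big(\frac{\log^{d-1}k}k\Big)^{3/(d-2)},\qquad E_k^-(g)\le C\Big(\frac{\log^{d-1}k}k\Big)^{4/(d-2)}.$$

*Proof.* The idea is to let the smoothing parameter grow towards the edges. Put $S_i:=K\cap\{g^i=0\}$ and $\tau_i:=-\max_{j\ne i}g^j$.

By (Q), the pair $(g^i,g^j)$ can be completed to a system of local coordinates near each point of $K$ where both functions vanish. Over $X$, this can be done in the variable $z$ alone. By compactness, for fixed $\eta>0$ and $0<t\le1$, we obtain two facts.

- **(G1)** $\mathcal N(S_i\cap\{\tau_i\le3t\},\eta t)\le Ct^{2-d}$.
- **(G2)** For each $x\in X$, the directions $v$ for which $(x,\rho_g(x,v)v)\in S_i\cap\{\tau_i\le t\}$ have measure at most $Ct$.

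Let $t_l:=2^{-l}$ for $0\le l\le L$, where $L$ is large, and write $t:=t_L$. Put

$$r_l:=\eta t_l,\qquad\lambda:=A\log(1/t),\qquad\alpha_l:=\lambda/r_l^2.$$

Here $\eta\le r_*$ is fixed so small that each $(g^i,\eta)$ is admissible and each $\tau_i$ has Lipschitz constant at most $1/(10\eta)$ on $B_3$. For small $t$ we have $\lambda\le\alpha_l\le t^{-3}$.

We call a quantity *negligible* if it is $O(t^{10})$. The errors below are sums of $O(L)$ terms of size $O(t^{-3d}e^{-c\lambda})$, with $c$ independent of $A$. They are negligible once the constant $A$ is large.

*Claim 1: For each $i$ there are sums of exponentials $F_i$ and $H_i$, with at most $Ct^{2-d}\lambda^{d-1}$ terms in total, such that:*

1. *$F_i+H_i-1$ is negligible on $S_i$;*
2. *$F_i$ is negligible on $K\cap\{\tau_i\le0.9t\}$;*
3. *$H_i$ is negligible on $K\cap\{\tau_i\ge1.1t\}$, and $H_i\le Ct^{-3d}e^{\alpha_Lg^i}$ on $B_1$;*
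4. *$F_i+H_i$ is negligible on $X\times\{0\}$.*

Apply Proposition 3 to $G=g^i$ with the parameters $\alpha_l$ and $r_l$. Write the integral in (7) as $P_l+Q_l$, where $P_l$ collects the nodes with $\tau_i(u)>t_l$ and $Q_l$ the others. Strong convexity gives $G(w)-\ell_u(w)\ge\kappa|w-u|^2/2$. Consequently,

$$e^{\alpha_l(\ell_u(w)-G(w))}\le e^{-\kappa\lambda/2}\quad\text{whenever }|\tau_i(u)-\tau_i(w)|\ge t_l/10. \tag{14}$$

So $P_l$ is negligible where $\tau_i\le0.9t_l$, and $Q_l$ is negligible where $\tau_i\ge1.1t_l$. In particular, $P_{l-1}Q_l$ is negligible on $B_1$. Since $P_l+Q_l-1$ is negligible for every $l$, so is $Q_{l-1}P_l-(Q_{l-1}-Q_l)$. Summing over $l$, we find that on $B_1$

$$P_0+\sum_{l=1}^LQ_{l-1}P_l+Q_L=1+O(t^{10}). \tag{15}$$

Each summand in (15) has the form $e^{-\alpha G}\int e^{\alpha\ell}\,d\mu(\ell)$, with $\mu$ positive and $\|\mu\|\le Ct^{-3d}$. The parameter $\alpha$ equals $\alpha_0$, $\alpha_{l-1}+\alpha_l$ or $\alpha_L$, respectively. Each $\ell$ is a cut or a convex combination of two cuts, and so lies below $G$.

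By (14), every $\ell$ in the support of $\mu$ satisfies $e^{\alpha(\ell-G)}\le e^{-\kappa\lambda/2}$ outside the corresponding band

$$\{\tau_i>0.9\},\qquad\{0.9t_l<\tau_i<1.1t_{l-1}\},\qquad\{\tau_i<1.1t\}.$$

Apply Lemma 4 to each summand, taking for $S$ the intersection of $S_i$ with its band, and $r=r_0$, $r_l$ or $r_L$, respectively. The bound outside the band survives, because the new measure has the same mass and its atoms lie in the old support.

Let $H_i$ be the sum $\int e^{\alpha\ell}\,d\mu'$ obtained from $Q_L$, and let $F_i$ be the total of the others. Properties 1–3 follow, since $G=0$ on $S_i$ and $G\le0$ on $K$. Property 4 follows from $\ell\le G\le-c$ on $X\times\{0\}$ and $\alpha\ge\lambda$. By (G1), the number of terms is at most $C\lambda^{d-1}\sum_lt_l^{2-d}$. This proves the claim, because $d\ge3$.

In the next two claims we fix $x\in X$ and $v\in\mathbb S^{m-1}$, and write $b_\theta:=(x,(1+\theta)\rho_g(x,v)v)$. We choose $i$ with $b_0\in S_i$. Note that on $S_i$ we have $\tau_j=0$ for every $j\ne i$, so that these $F_j$ are negligible there.

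*Claim 2: The sum $F:=(1+t^9)^{-1}\sum_j(F_j+t^{3d+10}H_j)$ defines a relaxation with error $O(t^3)$.*

By properties 1–3, $F\le1$ on $\partial K$ for small $t$. By convexity, $F\le1$ on $K$.

If $F_i(b_0)\ge1-t^9$, then property 4 and Lemma 1 show that the radial functions differ by $O(t^9)$.

Otherwise $H_i(b_0)\ge t^9/2$ by property 1. This forces $\tau_i(b_0)<1.1t$ by property 3, so by (G2) these directions have measure $O(t)$. Property 3 also gives $\log H_i(x,0)\le-c\alpha_L$. By convexity of $\log H_i$,

$$\log H_i(b_\theta)\ge-C\log(1/t)+c\,\theta\alpha_L\quad\text{for }0<\theta\le1.$$

Since $\alpha_L=A\log(1/t)/(\eta t)^2$, we get $F(b_\theta)>1$ when $\theta$ is a large multiple of $t^2$. The radial functions thus differ by $O(t^2)$ in these directions. By (4), the error is $O(t^3)$.

*Claim 3: The sum $F:=(1+t^9)\sum_j(F_j+H_j)$ defines a safe model with error $O(t^4)$.*

We have $F\ge1$ on $\partial K$ and $F(0)<1$, so $\{F\le1\}\subset K$. By property 3, there is a constant $C_1$ such that $H_j$ is negligible on $K\cap\{g^j\le-C_1t^2\}$ for every $j$.

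If $\tau_i(b_0)\ge C_1t^2$, then $F(b_0)=1+O(t^9)$, and the radial functions differ by $O(t^9)$.

By (G2), the remaining directions have measure $O(t^2)$. For these, take $\theta=-C_2t^2$, where $C_2$ is so large that convexity gives $g(b_\theta)\le-C_1t^2$. Then all $H_j$ are negligible at $b_\theta$. Two constraints are at least $-Ct^2$ at $b_\theta$, so $\tau_j(b_\theta)\le0.9t$ for every $j$, and all $F_j$ are negligible there too. Hence $F(b_\theta)<1$, and the radial functions differ by $O(t^2)$. By (4), the error is $O(t^4)$.

Choosing $t$ of order $(k^{-1}\log^{d-1}k)^{1/(d-2)}$ ends the proof. □

### 4.2 Lower bounds

The exponents of Theorem 7 cannot be improved for any system that has an edge over the interior of $X$. The proof shows that a sum of exponentials needs a steep term to produce a sharp corner, and that one steep term serves only a small piece of a curved edge.

**Theorem 8.** *Let $d\ge3$ and $f_\xi>0$. Suppose that at some $\bar w=(\bar x,\bar z)\in K$ with $\bar x\in\operatorname{int}X$, exactly two constraints are active and their gradients are linearly independent. Then, for all large $k$,*

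$$E_k^+(g)\ge\frac{c\,k^{-3/(d-2)}}{(\log k)^{(d+1)/2}},\qquad E_k^-(g)\ge\frac{c\,k^{-4/(d-2)}}{(\log k)^{(d+2)/2}}.$$

*Proof.* Let the active constraints be $g^1$ and $g^2$. Let $h\in\mathcal L_k$ be a relaxation or safe, and write $K_h=\{F\le1\}$.

We may assume that the error is below a small constant. By (3) and convexity, $K_h$ then contains a closed ball of fixed radius $\rho_0$ about the origin, and $K_h\ne\mathbb R^d$. It follows that $F(0)<1$. Otherwise the convex analytic function $F$ would equal one near the origin, and hence everywhere.

Put $\mathsf e(\sigma):=e^\sigma-1-\sigma\ge0$, and normalize $F$ as

$$\Phi:=\frac{F-F(0)}{1-F(0)}=\langle\nu_0,\cdot\rangle+\sum_{j}T_j,\qquad T_j(w):=c_j\,\mathsf e(\langle\nu_j,w\rangle),\quad c_j>0,$$

so that $K_h=\{\Phi\le1\}$. Since $\Phi\le1$ on the ball, we have $|\nu_0|\le1/\rho_0$. Adding the inequalities $\Phi(\pm\rho_0e_i)\le1$ over the coordinate vectors $e_i$ gives the first of the bounds

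$$\sum_jc_j\,\mathsf e(\rho_1|\nu_j|)\le2d,\qquad\sum_jT_j\le C\ \text{ on }K_h\cap B_1, \tag{16}$$

where $\rho_1:=\rho_0/\sqrt d$. The second follows from the bound on $\nu_0$.

Near $\bar w$, the edge $\{g^1=g^2=0\}$ is a manifold of dimension $d-2$. Fix a small neighbourhood of $\bar w$ in $X\times\mathbb R^m$ on which the other constraints are inactive and $\nabla g^1,\nabla g^2$ are uniformly independent. Well inside it, choose $2k$ points of the edge at mutual distances at least $2t$, where $t:=ck^{-1/(d-2)}$. Put $\delta:=\eta t^2/\log k$, with a small constant $\eta$ to be fixed in Claim 3.

For each chosen point $q$, let $\ell^1,\ell^2$ be the cuts of $g^1,g^2$ at $q$. Put

$$o:=(1-3\delta)q,\qquad q_\pm:=o\pm\delta v,$$

where $v$ solves $\langle\nabla g^1(q),v\rangle=-\langle\nabla g^2(q),v\rangle=C_1$ and $|v|\le C$. For a large constant $C_1$, we have $\ell^1(q_+)\ge\delta$ and $\ell^2(q_-)\ge\delta$.

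With $c_0:=|g(0)|$, we call $q$ *good* if both of the following hold:

- (i) every $w$ with $|w-q|\le t/2$ and $g(w)\le-c_0\delta$ belongs to $K_h$;
- (ii) neither $q_+$ nor $q_-$ belongs to $K_h$.

*Claim 1: If $q$ is not good, the volume of $K_h\triangle K$ within distance $t$ of $q$ is at least $c\delta^{(d+2)/2}$ for a safe model, and at least $c\delta^{(d+1)/2}$ for a relaxation.*

For a safe model, (ii) is automatic, so (i) fails at some $w$. By Taylor's formula, $K$ contains the set

$$\{w+y:\ |\langle\nabla g^i(w),y\rangle|\le c_0\delta/2\ \ (i=1,2),\ \ |y|\le c\sqrt\delta\}.$$

This set is symmetric about $w$ and has volume at least $c\delta^{(d+2)/2}$. Separating $w$ from the convex set $K_h$ shows that at least half of it lies outside $K_h$.

For a relaxation, (i) is automatic, so we may assume that $q_+\in K_h$. The set

$$Z:=\{w:\ -2\delta\le\ell^1(w)\le-\delta,\ \ \ell^2(w)\le-\delta,\ \ |w-q|\le c\sqrt\delta\}$$

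lies in $K$ and has volume at least $c\delta^{(d+1)/2}$. Its homothetic copy $\frac34q_++\frac14Z$ lies in $K_h$. This copy misses $K$, because $g^1\ge\ell^1\ge\delta/4$ on it.

*Claim 2: There is a constant $c_1>0$ such that, with $\beta:=c_1/\delta$, every good point has an index $j$ with $|\nu_j|>\beta$ and $\max\{T_j(q_+),T_j(q_-)\}\ge\delta/(4k)$.*

Let $\Phi_0:=\langle\nu_0,\cdot\rangle+\sum_{|\nu_j|\le\beta}T_j$ and $D:=\langle\nabla\Phi_0(o),o\rangle$. For $|\nu_j|\le\beta$ and $\sigma:=\langle\nu_j,o\rangle$, we have

$$\|\nabla^2T_j(o)\|=c_je^\sigma|\nu_j|^2\le Cc_j\,\mathsf e(\rho_1|\nu_j|)+C\beta\,c_j\sigma(e^\sigma-1).$$

Indeed, the first term on the right suffices if $|\nu_j|\le1$ or $\sigma\le\rho_1|\nu_j|/2$, and the second suffices otherwise.

Now $c_j\sigma(e^\sigma-1)=\langle\nabla T_j(o),o\rangle\ge0$. So by (16), these Hessian norms add up to at most $C\beta(1+D_+)$, where $D_+:=\max\{D,0\}$. If $c_1|v|\le1$, each of them changes by at most a factor $e$ along $[q_-,q_+]$. Therefore

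$$\tfrac12\big(\Phi_0(q_+)+\Phi_0(q_-)\big)\le\Phi_0(o)+C_2c_1\delta(1+D_+), \tag{17}$$

with $C_2$ independent of $c_1$. We also require $3C_2c_1\le1$.

Suppose that the claim fails. By (ii), the left-hand side of (17) then exceeds $1-\delta/4$. Convexity and $\Phi_0(0)=0$ give $\Phi_0(o)\le D$, so (17) forces $D>1/2$.

On the other hand, $g((1-\delta)q)\le-c_0\delta$, so $(1-\delta)q\in K_h$ by (i). By convexity,

$$1\ge\Phi_0((1-\delta)q)\ge\Phi_0(o)+2\delta D.$$

The right-hand side of (17) is thus at most $1-2\delta D+\delta D<1-\delta/2$, a contradiction.

*Claim 3: If $\eta$ is small, one index $j$ cannot serve two good points.*

For $|\nu_j|>\beta$, (16) gives $c_j\le Ce^{-\rho_1|\nu_j|}$. Since $\beta$ grows at least like a power of $k$, for large $k$ we have

$$|T_j(w)-c_je^{\langle\nu_j,w\rangle}|\le Ce^{-\rho_1\beta/2}\le\delta/(8k)\quad\text{on }B_1.$$

By (16), $c_je^{\langle\nu_j,w\rangle}\le C_3$ on $K_h\cap B_1$. The affine function

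$$\ell(w):=|\nu_j|^{-1}\log\big(c_je^{\langle\nu_j,w\rangle}/C_3\big)$$

has a gradient of norm one and is nonpositive on $K_h\cap B_1$. At each good point $q$ served by $j$, Claim 2 gives

$$\ell(q)\ge-C\delta-\beta^{-1}\log(8kC_3/\delta)\ge-C\eta t^2,$$

where $C$ is independent of $\eta$ once $k$ is large.

Suppose that $j$ serves both $q$ and $q'$. Let $q''$ be the point of $[q,q']$ at distance $t/4$ from $q$. Then $\ell(q'')\ge-C\eta t^2$. Since $g$ is strongly convex on $B_1$ and $|q-q'|\ge2t$, we have $g(q'')\le-ct^2$.

For a small constant $c_2$, the point $w:=q''+c_2t^2\nabla\ell$ therefore satisfies $|w-q|\le t/2$ and $g(w)\le-c_0\delta$. By (i), it belongs to $K_h$. But $\ell(w)\ge(c_2-C\eta)t^2>0$ if $\eta$ is small, a contradiction.

By Claims 2 and 3, at most $k$ of the $2k$ points are good. The open balls of radius $t$ about the remaining points are disjoint. Claim 1 and (3) bound the error from below by $ck\delta^{(d+1)/2}$ for a relaxation and by $ck\delta^{(d+2)/2}$ for a safe model. These are the stated bounds. □

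## 5 Consequences for problems and an illustration

Let $\operatorname{val}(h)$ be the optimal value of (1) with $\varphi$ replaced by $\varphi_h$. A relaxation gives a lower bound on $\operatorname{val}(g)$, and a safe model gives an upper bound. In the convex setting, the rates above carry over to these bounds.

**Corollary 9.** *Let $\psi$ be Lipschitz on $X$, let $f_\xi$ be log-concave, and suppose that $\varphi(\hat x)>p>0$ for some $\hat x\in X$. Then the feasible set associated with each $h\in\mathcal L_k$ is convex. Whenever $\varepsilon:=\|\varphi_h-\varphi\|_X$ is small, we have $|\operatorname{val}(h)-\operatorname{val}(g)|\le C\varepsilon$.*

*Proof.* By Prékopa's theorem [16], $\varphi$ and $\varphi_h$ are log-concave, which gives the first assertion. If $\varphi(x)\ge p-\varepsilon$, log-concavity yields $\varphi((1-\theta)x+\theta\hat x)\ge p+\varepsilon$ for $\theta=C\varepsilon$. The optimal values of (1) at the levels $p-\varepsilon$ and $p+\varepsilon$ therefore differ by at most $C\varepsilon$. Both $\operatorname{val}(h)$ and $\operatorname{val}(g)$ lie between them. □

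Particular constraints can be much easier than the worst case of Theorem 6.

**Example 1.** The test function of [1, Example 1] is a positive definite quadratic form minus one. After a linear change of variables, it reads $g(w)=\frac12|w|^2-1$. Let $\sigma_1,\dots,\sigma_{d+1}$ be the vertices of a regular simplex centered at the origin, with $|\sigma_j|^2=d$. Their mean is zero and their covariance matrix is the identity.

Take the cuts at $u_j=\sigma_j/\sqrt\alpha$ and shift them all by $\alpha^{-1}(d/2-\log(d+1))$. Then (2) becomes

$$\alpha^{-1}\log\Big(\frac1{d+1}\sum_{j}e^{\sqrt\alpha\langle\sigma_j,w\rangle}\Big)-1=g(w)+O(\sqrt\alpha)\quad\text{as }\alpha\downarrow0,$$

uniformly on bounded sets. For that test problem, where $d=4$, five smoothed cuts therefore reach any prescribed accuracy. The nodes move far away from $K$ as $\alpha\downarrow0$.

We close with the limits of these results. They are existence statements whose constants depend on the dimension, and we have not tested them numerically. Once $\alpha$ and the nodes are fixed, minimizing $\max_{\partial K}|\sum_jc_je^{\alpha\ell_{u_j}}-1|$ over $c_j\ge0$ is a semi-infinite linear program. We do not give an efficient procedure for selecting the nodes from oracle calls. The logarithmic gaps between Theorems 5 a) and 6, and between Theorems 7 and 8, also remain open.
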